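# Anderson's Confidence Interval for the Mean Does Not Require Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Anderson's confidence interval for the mean of a bounded random variable keeps its guaranteed coverage, with unchanged constants, when each observation may depend arbitrarily on the earlier ones. The target is then the average of the conditional means. The Dvoretzky–Kiefer–Wolfowitz inequality, from which the interval is derived, is false in this setting. We replace it with a new result: the two-sided Azuma–Hoeffding bound controls the violation of Jensen's inequality simultaneously for all monotone concave functions with values in $[0,1]$. We also find the exact limiting worst-case failure rate of Anderson's one-sided bound, and we give necessary and sufficient conditions, up to constants and on the lower half of the sample, for other envelopes to tolerate dependence.

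## 1 Introduction

Data are often collected sequentially, by an experimenter or an algorithm that reacts to what it has seen. Such data are neither independent nor identically distributed. It is therefore important to know which confidence intervals need these assumptions, and which have merely been proved under them.

Learned-Miller and Thomas (2019) order three upper confidence bounds for the mean of a distribution on $[0,1]$. For $\alpha\le1/2$, their bound $m_\alpha$, which goes back to Gaffke (2005), satisfies
$$m_\alpha\le m_\alpha^{\rm Anderson}\le m_\alpha^{\rm Hoeffding}$$
on every sample. Their proof of the second inequality also yields a version of Hoeffding's bound in which the smallest observation replaces the lower end of the range. They point out that this improvement assumes i.i.d. data, which Hoeffding's inequality does not. Indeed, Hoeffding's inequality holds for martingales.

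We ask where in this chain the i.i.d. assumption is needed. The known proofs suggest that it is needed for both improvements. Anderson's bound rests on a confidence envelope for the cumulative distribution function (CDF), and under dependence the empirical CDF need not even be uniformly consistent (Rakhlin et al., 2015). Nevertheless, we prove that Anderson's interval tolerates arbitrary dependence. The bound $m_\alpha$ does not.

### 1.1 Problem Statement

Let $X_1,\dots,X_n$ take values in $[0,1]$ and be adapted to a filtration $(\mathcal F_i)$. We assume nothing else. Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1}$, and set
$$\mu_i=\mathbb E_{i-1}X_i,\qquad \bar\mu=\frac1n\sum_{i=1}^n\mu_i .$$
For i.i.d. data, $\bar\mu$ is the ordinary mean. The *worst-case failure rate* of an upper bound $b$ is
$$\operatorname{err}_n(b)=\sup\ \Pr\big(b(X_1,\dots,X_n)<\bar\mu\big),$$
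where the supremum is over all such sequences. We prove the following:

- Anderson's two-sided interval covers $\bar\mu$ at its nominal level, for every sample size and every confidence level (Theorem 1).
- The Azuma–Hoeffding inequality extends to a supremum over all monotone concave functions with values in $[0,1]$, with no loss in its constants (Theorem 2).
- The worst-case failure rate of $m_\alpha$ tends to one (Proposition 1).
- The worst-case failure rate of Anderson's one-sided bound has an explicit limit, which is below $\alpha$ whenever $\alpha\le1/2$ (Theorem 3).
- A general envelope needs a margin of order $\sqrt{j\ln(n/(\alpha j))}$ observations at the $j$th order statistic, for $j\le n/2$. Margins of this order at every $j$ suffice (Theorem 4).

## 2 A New Guarantee for Anderson's Interval

Let $\mathbf Z=(Z_1,\dots,Z_n)$ be the sorted sample, in increasing order. An *envelope* is a vector $\mathbf u$ with $0\le u_1\le\dots\le u_n\le1$. We put $u_0=0$ and $z_{n+1}=1$.

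In the terminology of Learned-Miller and Thomas, the *conservative completion* $F_{(\mathbf z,\mathbf u)}$ puts mass $u_i-u_{i-1}$ at $z_i$ and the remaining mass at $1$. Its mean is the *induced mean*
$$m(\mathbf z,\mathbf u)=1-\sum_{i=1}^nu_i(z_{i+1}-z_i).$$
Their bound $m_\alpha(\mathbf z)$ is the $(1-\alpha)$-quantile of $m(\mathbf z,\mathbf U)$, where $\mathbf U$ is a sorted uniform sample of size $n$.

Anderson (1969) uses the fixed envelope $u_i^\varepsilon=(i/n-\varepsilon)_+$. His upper and lower bounds are
$$A^+_\varepsilon(\mathbf X)=m(\mathbf Z,\mathbf u^\varepsilon),\qquad A^-_\varepsilon(\mathbf X)=1-A^+_\varepsilon(1-\mathbf X).$$

> **Theorem 1.** For every adapted sequence in $[0,1]$, every $n\ge1$ and every $\varepsilon>0$,
> $$\Pr\big(A^-_\varepsilon(\mathbf X)\le\bar\mu\le A^+_\varepsilon(\mathbf X)\big)\ \ge\ 1-2e^{-2n\varepsilon^2}.$$
> If the $X_i$ take values in $(-\infty,1]$ and have finite conditional means, the same guarantee holds for the event $\bar\mu\le A^+_\varepsilon(\mathbf X)$.

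The right side is exactly what the two-sided Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with Massart's (1990) constant, gives for i.i.d. data.

Theorem 1 follows from a more general inequality. Let $I$ be $[0,1]$ or $[0,\infty)$, and let $\mathcal C$ be the class of monotone concave functions $\varphi:I\to[0,1]$. Both directions of monotonicity are allowed.

> **Theorem 2.** Let $Y_1,Y_2,\dots$ be adapted, with values in $I$ and finite conditional means $\nu_i=\mathbb E_{i-1}Y_i$. Let $w_i\ge0$ be predictable weights, and set
> $$D_t=\sup_{\varphi\in\mathcal C}\sum_{i=1}^tw_i\big(\varphi(Y_i)-\varphi(\nu_i)\big),\qquad V_t=\sum_{i=1}^tw_i^2 .$$
> On an enlarged probability space there is a process $R_t\ge D_t$, with $R_0=0$, such that $\cosh(\theta R_t)e^{-\theta^2V_t/8}$ is a supermartingale for every real $\theta$. In particular, for all $k,v>0$,
> $$\Pr\big(\exists t:\ V_t\le v,\ D_t\ge k\big)\le2e^{-2k^2/v}.\tag{1}$$

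Keeping only the two functions $y$ and $1-y$ in the supremum turns (1) into the two-sided Azuma–Hoeffding inequality. The rest of the class comes at no cost, and the exponent cannot be improved.

## 3 Understanding the Guarantee

In this section we rewrite Anderson's bound, show that its usual justification fails under dependence, and derive Theorem 1 from Theorem 2. We work with
$$Y_i=1-X_i,\qquad \nu_i=1-\mu_i,\qquad \Lambda=\sum_{i=1}^n\nu_i,\qquad N(y)=\#\{i:Y_i>y\}.$$

### 3.1 Induced Means as Trimmed Sums

If $z_i<1-y<z_{i+1}$, then $N(y)=i$. Hence $1-m(\mathbf Z,\mathbf u)=\int_0^\infty u_{N(y)}\,dy$, and
$$m(\mathbf Z,\mathbf u)<\bar\mu\quad\Longleftrightarrow\quad\int_0^\infty n\,u_{N(y)}\,dy>\Lambda.\tag{2}$$
For Anderson's envelope put $k=n\varepsilon$. Since $N$ is nonincreasing, the integral in (2) equals
$$T_k(\mathbf Y)=\int_0^\infty(N(y)-k)_+\,dy=\max_{c\ge0}\Big\{\sum_{i=1}^n\min(Y_i,c)-kc\Big\}.\tag{3}$$
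This is the sum of the $Y_i$ after the $k$ largest are deleted, with a fractional deletion if $k$ is not an integer.

The second part of Theorem 1 therefore has a simple reading. Take any nonnegative adapted sequence and delete its $\sqrt{(n/2)\ln(2/\alpha)}$ largest terms. With probability at least $1-\alpha$, the remaining terms sum to at most $\Lambda$. No bound on the observations, their variances or their means is required.

Choosing $c=\max_iY_i$ in (3) gives
$$A^+_\varepsilon(\mathbf X)\le\bar X+(1-Z_1)\varepsilon\le\bar X+\varepsilon,$$
which is the comparison made by Learned-Miller and Thomas. So their version of Hoeffding's bound inherits the guarantee of Theorem 1.

### 3.2 The Envelope Does Not Contain the CDF

The following is a standard type of example. Let $\xi_i\in\{0,1\}$ be fair coin flips, and let $X_t=\sum_{i\le t}\xi_i2^{-i}$. At the point $X_n$, the empirical CDF equals $1$. At the same point, the conditional CDF of $X_t$ equals $1$ if $\xi_t=1$ and $1/2$ if $\xi_t=0$. The average of the conditional CDFs thus tends to $3/4$, and no DKW inequality is possible.

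This example also explains the form of Theorem 2. Put $Y_t=e^{-LX_t}$ with $L$ large, and take $\varphi(y)=\min(y/Y_n,1)$. Then $\sum_t\varphi(Y_t)=n$, while the integrals of $\varphi$ against the conditional laws sum to about $3n/4$. So $\varphi(\nu_i)$ cannot be replaced in Theorem 2 by the conditional mean of $\varphi(Y_i)$. The proof must use the gap in Jensen's inequality.

### 3.3 The Completion Remains Conservative

The completion is still an upper bound in a weaker sense. It dominates the empirical distribution of the conditional means in the increasing convex order.

**Corollary 1.** *With probability at least $1-2e^{-2n\varepsilon^2}$, for all nondecreasing convex $\psi:[0,1]\to\mathbb R$ simultaneously,*
$$\frac1n\sum_{i=1}^n\psi(\mu_i)\le\int\psi\,dF_{(\mathbf Z,\mathbf u^\varepsilon)} .$$

*Proof of Corollary 1 and Theorem 1.* Apply Theorem 2 to $Y_i=1-X_i$ with unit weights. The event $D_n\le k=n\varepsilon$ has the required probability, and we work on it.

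The function $g(y)=\psi(1)-\psi(1-y)$ is nonnegative, nondecreasing and concave. Thus $\min(g,c)/c\in\mathcal C$ for every $c>0$, and
$$\sum_i\min(g(Y_i),c)-kc\le\sum_i\min(g(\nu_i),c)\le\sum_ig(\nu_i).$$
By (3), $T_k(g(\mathbf Y))\le\sum_ig(\nu_i)$. Since $g$ preserves order and $g(0)=0$, the left side equals $n\big(\psi(1)-\int\psi\,dF_{(\mathbf Z,\mathbf u^\varepsilon)}\big)$. This proves the corollary.

Taking $\psi(x)=x$ gives $\bar\mu\le A_\varepsilon^+$, and this step also works with $I=[0,\infty)$. For $I=[0,1]$, the class $\mathcal C$ is invariant under $y\mapsto1-y$, so the same event gives $\bar\mu\ge A^-_\varepsilon$. ∎

The supermartingale also gives a version that can be monitored continuously.

**Corollary 2.** *Fix $t_0>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $n\ge1$ simultaneously, Anderson's interval with*
$$\varepsilon_n=\frac1{2n}\sqrt{(n+t_0)\ln\frac{n+t_0}{t_0\alpha^2}}$$
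*contains the average of the first $n$ conditional means.*

*Proof.* We use the normal mixture of Robbins (1970). Averaging the supermartingale over $\theta\sim\mathcal N(0,4/t_0)$ gives
$$\sqrt{\frac{t_0}{n+t_0}}\,\exp\Big(\frac{2R_n^2}{n+t_0}\Big).$$
By Ville's inequality, this stays below $1/\alpha$ with probability at least $1-\alpha$. On that event, $D_n\le R_n\le n\varepsilon_n$ for all $n$. ∎

## 4 Two-Point Distributions

In this section we prove Theorem 2. For an observation with two possible values, we construct a single mean-zero vector in $\mathcal H=L^2(\mathbb R^2)$ that controls every function in $\mathcal C$ at once. We then reduce general observations to this case.

### 4.1 Ramps as Unit Vectors

For $c>0$, define the *ramps* $\varphi$, and the associated unit vectors $e_\varphi\in\mathcal H$, by
$$\varphi(y)=\frac{\min(y,c)}c,\qquad e_\varphi=\frac1c\mathbf 1_{[0,c]^2},$$
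and, only when $I=[0,1]$,
$$\varphi(y)=\frac{\min(1-y,c)}c,\qquad e_\varphi=-\frac1c\mathbf 1_{[1-c,1]^2}.$$

Consider the finite set consisting of the $Y_i$ and $\nu_i$ for $i\le t$ and the finite endpoints of $I$. On this set, a function in $\mathcal C$ agrees with its piecewise linear interpolant. The interpolant is a constant plus a nonnegative combination of ramps with total weight at most one. It therefore suffices to bound the sums in $D_t$ for ramps.

### 4.2 A Density on the Square

For $p\in(0,1)$ and $q=1-p$, let
$$\kappa(p)=\frac{\ln(q/p)}{2(q-p)},\qquad\kappa(1/2)=1.$$
The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that a Bernoulli($p$) variable $\xi$ satisfies
$$\mathbb E\,e^{\lambda(\xi-p)}\le\exp\Big(\frac{\lambda^2}{8\kappa(p)}\Big)\quad\text{for all real }\lambda.\tag{4}$$

**Lemma 1.** *There is a probability density $\rho_p$ on $[0,1]^2$ with $\|\rho_p\|^2\le\kappa(p)$ such that, for $(S,S')\sim\rho_p$ and $\gamma\in[0,1]$,*
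$$\Pr(\min(S,S')<\gamma)\le\frac\gamma p,\qquad\Pr(\max(S,S')>\gamma)\le\frac{1-\gamma}q.\tag{5}$$

*Proof.* The reflection $(s,s')\mapsto(1-s,1-s')$ exchanges the roles of $p$ and $q$, so assume $p\le1/2$. Define
$$\rho_p(s,s')=\frac1{2q\max(s,s',2p)}.$$
Its integral is $p/q+(1-2p)/q=1$. The density of $\max(S,S')$ at $s$ is $s/(q\max(s,2p))\le1/q$, which gives the second inequality in (5). For the first, note that $\rho_p\le1/(4pq)\le1/(2p)$ and that $\{\min(s,s')<\gamma\}$ has area at most $2\gamma$.

If $p=1/2$, the norm is $1$. Otherwise put $d=1-2p$. Direct integration gives
$$\|\rho_p\|^2=\frac{1-2\ln(1-d)}{(1+d)^2}=1+\frac2{(1+d)^2}\int_0^d\frac{y^2}{1-y}\,dy,$$
whereas
$$\kappa(p)=\frac1d\int_0^d\frac{dy}{1-y^2}=1+\int_0^d\frac1{d(1+y)}\,\frac{y^2}{1-y}\,dy.$$
The norm bound follows because $2d(1+y)\le2d(1+d)\le(1+d)^2$. ∎

### 4.3 One Vector for All Ramps

Let $a<b$ be points of $I$. Put $h=b-a$ and $\nu=a+ph$, and define
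$$v(s,s')=\frac1h\,\rho_p\Big(\frac{s-a}h,\frac{s'-a}h\Big)\quad\text{on }[a,b]^2,$$
with $v=0$ elsewhere. Then $\|v\|^2=\|\rho_p\|^2\le\kappa(p)$, whatever the position and length of $[a,b]$.

**Lemma 2.** *For every ramp $\varphi$ and each $\xi\in\{0,1\}$,*
$$\varphi(a+h\xi)-\varphi(\nu)\le(\xi-p)\langle v,e_\varphi\rangle .$$

*Proof.* First let $\varphi$ be increasing, and let $\gamma$ be $(c-a)/h$ clipped to $[0,1]$. With $G=\Pr(\max(S,S')\le\gamma)$,
$$\langle v,e_\varphi\rangle=\frac hcG,\qquad\varphi(b)-\varphi(\nu)=\frac hc(\gamma-p)_+,\qquad\varphi(\nu)-\varphi(a)=\frac hc\min(\gamma,p).$$
We need $qG\ge(\gamma-p)_+$ and $pG\le\min(\gamma,p)$. The former follows from the second inequality in (5). The latter follows from the first, since $G\le\Pr(\min(S,S')\le\gamma)$.

Now let $\varphi$ be decreasing, and let $\gamma$ be $(1-c-a)/h$ clipped to $[0,1]$. With $H=\Pr(\min(S,S')\ge\gamma)$,
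$$\langle v,e_\varphi\rangle=-\frac hcH,\qquad\varphi(a)-\varphi(\nu)=\frac hc(p-\gamma)_+,\qquad\varphi(\nu)-\varphi(b)=\frac hc\min(1-\gamma,q).$$
We need $pH\ge(p-\gamma)_+$ and $qH\le\min(1-\gamma,q)$. These follow from the first and second inequalities in (5), respectively. ∎

### 4.4 The Effect of One Observation

**Lemma 3.** *Let $\xi$ be Bernoulli($p$), and let $v$ be as above. For $x\in\mathcal H$, $w\ge0$ and real $\theta$,*
$$\mathbb E\cosh\big(\theta\|x+w(\xi-p)v\|\big)\le e^{\theta^2w^2/8}\cosh(\theta\|x\|).$$

*Proof.* Assume $\theta\ge0$. Let $s_0$ be the coordinate of $x$ along $v/\|v\|$, and let $r$ be the norm of the orthogonal part of $x$. Put $\eta=w(\xi-p)\|v\|$. We must show that
$$\mathbb Ef(s_0+\eta)\le e^{\theta^2w^2/8}f(s_0)\tag{6}$$
for $f(s)=2\cosh(\theta\sqrt{s^2+r^2})$.

By (4) and the bound $\|v\|^2\le\kappa(p)$, inequality (6) holds for each function $e^{\lambda s}$ with $|\lambda|\le\theta$. It therefore holds for nonnegative combinations of these functions. Since $\eta$ takes only two values, it also holds for pointwise limits of such combinations.

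By the Lie product formula,
$$f(s)=\operatorname{tr}\exp\begin{pmatrix}\theta s&\theta r\\ \theta r&-\theta s\end{pmatrix}
=\lim_{L\to\infty}\operatorname{tr}\left[\begin{pmatrix}e^{\theta s/L}&0\\0&e^{-\theta s/L}\end{pmatrix}\begin{pmatrix}\cosh\frac{\theta r}L&\sinh\frac{\theta r}L\\ \sinh\frac{\theta r}L&\cosh\frac{\theta r}L\end{pmatrix}\right]^L .$$
The last matrix has nonnegative entries, so each trace on the right is such a combination. ∎

### 4.5 From Two Points to Arbitrary Distributions

We use the classical representation of a distribution as a mixture of two-point distributions with the same mean. Let $P_t$ be the conditional law of $Y_t$ given $\mathcal F_{t-1}$. Using fresh independent randomness at each step, pair $Y_t$ with a second point:

- If $Y_t>\nu_t$, set $b_t=Y_t$ and $\xi_t=1$, and draw $a_t$ from the law proportional to $(\nu_t-a)_+P_t(da)$.
- If $Y_t<\nu_t$, set $a_t=Y_t$ and $\xi_t=0$, and draw $b_t$ from the law proportional to $(b-\nu_t)_+P_t(db)$.

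The two normalizing constants have a common value $\Gamma$, because $P_t$ has mean $\nu_t$. The added randomness does not change the conditional laws $P_t$. Given the past, the pair $(a,b)$ thus has weight $(\nu_t-a)P_t(da)P_t(db)/\Gamma$ with $\xi_t=1$, and weight $(b-\nu_t)P_t(da)P_t(db)/\Gamma$ with $\xi_t=0$. Hence, given the past and the pair, $\xi_t$ is Bernoulli with parameter
$$p_t=\frac{\nu_t-a_t}{b_t-a_t}.$$

Let $v_t$ be the vector of Section 4.3 for $(a_t,b_t,p_t)$, and define
$$M_t=\sum_{i\le t:\ Y_i\ne\nu_i}w_i(\xi_i-p_i)v_i,\qquad R_t=\|M_t\|.$$
By Lemma 2, every ramp satisfies
$$\sum_{i\le t}w_i\big(\varphi(Y_i)-\varphi(\nu_i)\big)\le\langle M_t,e_\varphi\rangle\le R_t .$$
So $D_t\le R_t$. Lemma 3, applied conditionally on the past and the pair, shows that $\cosh(\theta R_t)e^{-\theta^2V_t/8}$ is a supermartingale.

By Ville's inequality, the probability in (1) is at most $e^{\theta^2v/8}/\cosh(\theta k)$. Taking $\theta=4k/v$ completes the proof of Theorem 2. ∎

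## 5 Related Work

We divide earlier methods according to whether they assume independence, and then credit the tools we have borrowed.

### 5.1 Prior Methods for Independent Samples

Anderson's (1969) interval combines the DKW inequality (Dvoretzky et al., 1956; Massart, 1990) with the monotonicity of the mean. Massart's one-sided inequality assumes $\alpha\le1/2$, and Reeve (2024) removed this restriction. Bretagnolle (1981) extended the DKW inequality, with a larger constant, to independent observations with different distributions. Romano and Wolf (2000) and Phan et al. (2021) give other intervals with guaranteed coverage for i.i.d. data.

Vlassis and Thomas (2026) proved Gaffke's conjecture, so $m_\alpha$ is now known to have guaranteed coverage for independent observations with a common mean. Ming et al. (2026) establish its efficiency.

### 5.2 Prior Methods for Dependent Samples

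The basic interval for $\bar\mu$ comes from Hoeffding (1963) and Azuma (1967). On every sample it contains the interval of Theorem 1.

The betting intervals of Waudby-Smith and Ramdas (2024) and Martinez-Taboada and Ramdas (2026) allow dependence when the conditional mean is constant. Howard et al. (2021) and Mineiro (2022) allow it to change. These methods adapt to the variance and can be narrower than Anderson's interval. For a changing mean, however, the empirical Bernstein bound of Howard et al. and Mineiro's refinement require a known bound on the observations or on their conditional means. The trimmed-sum bound of Section 3.1 requires neither.

Rakhlin et al. (2015) characterize uniform laws of large numbers for martingales, and threshold functions fail their criterion. Mineiro and Howard (2023) and Hultberg et al. (2026) construct CDF bands for dependent data. Such bands cannot shrink uniformly over all adapted sequences, so they do not yield Theorem 1. Chen et al. (2026) study scale invariance for self-normalized martingales, a theme related to Theorem 4. To our knowledge, neither Theorem 1 nor Theorem 2 has appeared before.

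### 5.3 Sources of the Techniques

Dimension-free inequalities for martingales in Hilbert space are due to Kallenberg and Sztencel (1991) and Pinelis (1994). The use of $\cosh$ of the norm follows Pinelis. The two-point representation is familiar from Skorokhod's embedding. The proof of Lemma 5 below is a form of the method of mixtures (Robbins, 1970). The new ingredient in Theorem 2 is the construction in Lemmas 1 and 2.

## 6 Theoretical Analysis

In this section we determine how far the tolerance of dependence extends. Our counterexamples use half-Bernoulli conditional laws, meaning that $X_i$ equals either $1$ or one other value. They share one mechanism: after an unsuccessful attempt to break the bound, the sequence starts again on a larger scale.

### 6.1 The Bound of Gaffke, Learned-Miller and Thomas

**Proposition 1.** *For all $n\ge1$ and $\alpha\in(0,1)$, $\operatorname{err}_n(m_\alpha)\ge1-(1-\alpha/2)^n$.*

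*Proof.* Until a nonzero value appears, let $Y_i=2^{i-n}$ with probability $\alpha/2$, and $Y_i=0$ otherwise. Afterwards let $Y_i=0$. A nonzero value $c$ appears with probability $1-(1-\alpha/2)^n$.

When it does, a geometric sum gives $\Lambda<\alpha c$. Also $m(\mathbf Z,\mathbf U)=1-cU_1$, so
$$m_\alpha(\mathbf Z)=1-c\big(1-(1-\alpha)^{1/n}\big)\le1-\frac{\alpha c}n<\bar\mu.\qquad∎$$

### 6.2 Two Lemmas on Large Observations

For an integer $K\ge1$, let $b_i(K)$ be the $K$th largest of $Y_1,\dots,Y_{i-1}$, or $0$ if $i\le K$. These thresholds are predictable and nondecreasing in $i$.

**Lemma 4.** *For every $c\ge0$, $\ \sum_{i=1}^n\big(\min(Y_i,c)-b_i(K)\big)_+\le Kc$.*

*Proof.* The $i$th term is the increase, at time $i$, in the sum of the $K$ largest values of $\min(Y_j,c)$ seen so far. ∎

The next lemma controls a sum with small total mass, on a scale chosen after seeing the data.

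**Lemma 5.** *Let $Y_1,\dots,Y_n$ be any nonnegative adapted sequence with finite conditional means $\nu_i$, and let $\Lambda=\sum_i\nu_i$. Fix $K\ge1$ and $\ell\ge6$. With probability at least $1-2(n/K)e^{-\ell/4}$,*
$$\sum_i\zeta_i\le\Lambda+2c\sqrt{K\ell}$$
*for all $c\ge0$ and all numbers $0\le\zeta_i\le\min(Y_i,c)$ with $\sum_i\zeta_i\le Kc$.*

*Proof.* The claim is trivial if $\ell\ge K$, so assume $\beta=\sqrt{\ell/K}<1$. Put $H(y)=(e^{y/2}-1)_+^2$ and
$$F_t(\lambda)=\beta\sum_{i\le t}\big(\min(\lambda Y_i,1)-e^\beta\lambda\nu_i\big),\qquad\Psi_t=\int_0^\infty H(F_t(\lambda))\,\frac{d\lambda}\lambda .$$
We first show that $\mathbb E_{t-1}\Psi_t\le\Psi_{t-1}+\beta^2$. We may assume $\nu_t>0$, since otherwise $F_t=F_{t-1}$.

Fix $\lambda$. The increment of $F$ is $G=\beta(\eta-s)$, where $\eta=\min(\lambda Y_t,1)$ and $s=e^\beta\lambda\nu_t$. Note that $e^\beta\mathbb E_{t-1}\eta\le s$. If $s\ge1$, then $G\le0$ and the integrand does not increase.

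Suppose $s<1$. For $a\in[0,1]$,
$$\mathbb E_{t-1}[Ge^{aG}]\le\beta e^{-a\beta s}\big(e^\beta\mathbb E_{t-1}\eta-s\big)\le0 .$$
Hence $\mathbb E_{t-1}e^G\le\mathbb E_{t-1}e^{G/2}\le1$. With $z=\sqrt{H(F_{t-1}(\lambda))}$, it follows that
$$\mathbb E_{t-1}H(F_t(\lambda))\le\mathbb E_{t-1}\big(ze^{G/2}+e^{G/2}-1\big)^2\le z^2+\mathbb E_{t-1}(e^{G/2}-1)^2 .$$
Since $|G|\le1$ and $\eta^2\le\eta$, the last term is at most
$$\mathbb E_{t-1}G^2\le\beta^2\big(s^2+(1-2s)\mathbb E_{t-1}\eta\big)\le\beta^2s .$$
Integrating against $d\lambda/\lambda=ds/s$ over $s<1$ gives the one-step bound. Thus $\mathbb E\Psi_n\le n\ell/K$.

The function $F_n$ is concave and vanishes at $0$. If $F_n(\lambda_0)\ge\ell$, then $F_n(\lambda)\ge\ell\lambda/\lambda_0$ on $[0,\lambda_0]$, and
$$\Psi_n\ge\int_0^\ell H(y)\,\frac{dy}y\ge\frac{H(\ell-1)}\ell\ge e^{\ell/2}.$$
The last inequality holds at $\ell=6$, and the ratio of its two sides increases thereafter. By Markov's inequality, such a $\lambda_0$ exists with probability at most $(n/K)\ell e^{-\ell/2}\le2(n/K)e^{-\ell/4}$.

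Otherwise $F_n(1/c)<\ell$ for every $c>0$, which gives $e^{-\beta}\sum_i\zeta_i\le\Lambda+c\ell/\beta$. Adding $(1-e^{-\beta})\sum_i\zeta_i\le\beta Kc$ completes the proof. ∎

### 6.3 The Limiting Failure Rate of Anderson's One-Sided Bound

The one-sided bound $m_\alpha^{\rm Anderson}$ is $A^+_\varepsilon$ with $\varepsilon=\sqrt{\ln(1/\alpha)/(2n)}$. Theorem 1 bounds its failure rate by $2\alpha$ for every $n$. We now find the limit. Let $B$ be a standard Brownian motion, and let $\Phi$ be the standard normal CDF.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and put $x=\sqrt{2\ln(1/\alpha)}$. Then*
$$\lim_{n\to\infty}\operatorname{err}_n\big(m_\alpha^{\rm Anderson}\big)=\omega(x),\qquad\text{where }\ \omega(x)=\Pr\Big(\max_{0\le t\le1}|B_t|\ge x\Big).$$
*This limit is at most $0.96\alpha$ for every $\alpha\le1/2$. It exceeds $\alpha$ at $\alpha=e^{-1/2}$.*

*Proof.* Here $k=x\sqrt n/2$. We use Lévy's theorem that the process $B_t-\min_{s\le t}B_s$ has the law of $|B|$.

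*Upper bound.* Let $K=\lceil n^{3/4}\rceil$, $\ell=4\ln n$ and $b_i=b_i(K)$, with $n$ large. Define $d_i$ by
$$b_id_i=\min(Y_i,b_i)-\mathbb E_{i-1}\min(Y_i,b_i),$$
with $d_i=0$ if $b_i=0$. The $d_i$ are martingale differences with $|d_i|\le1$ and conditional variance at most $1/4$. Let
$$W=\max_{0\le s\le t\le n}\ \sum_{s<i\le t}d_i .$$

Suppose the bound fails. The maximum in (3) is attained at the $(\lfloor k\rfloor+1)$th largest observation $c$. We have $c>0$ because $T_k>\Lambda\ge0$. We also have $b_i\le c$ because $K\ge\lfloor k\rfloor+1$. Thus
$$\min(Y_i,c)=\min(Y_i,b_i)+\zeta_i,\qquad\zeta_i=(\min(Y_i,c)-b_i)_+ .$$
By Lemma 4, $\sum_i\zeta_i\le Kc$. Apply Lemma 5 to the sequence $(Y_i-b_i)_+$. Outside an event of probability $2/K$, failure implies
$$kc<\sum_i\min(Y_i,c)-\Lambda\le\sum_ib_id_i+2c\sqrt{K\ell}.$$
Since $b_i$ is nonnegative and nondecreasing, summation by parts gives $\sum_ib_id_i\le b_nW\le cW$. Hence $W>k-2\sqrt{K\ell}=(1-o(1))k$.

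By the Skorokhod embedding for martingales (Hall and Heyde, 1980, Theorem A.1), the partial sums of the $d_i$ have the law of $(B_{\tau_i})$ for nondecreasing random times $\tau_i$. The increments of these times have conditional mean at most $1/4$ and conditional second moment bounded by an absolute constant. By Chebyshev's inequality, for each $\delta\in(0,1)$ we have $\Pr(\tau_n>(1+\delta)n/4)\to0$, uniformly over adapted sequences. Therefore
$$\limsup_n\operatorname{err}_n\big(m_\alpha^{\rm Anderson}\big)\le\omega\Big(\frac{(1-\delta)x}{\sqrt{1+\delta}}\Big).$$
Now let $\delta\downarrow0$.

*Lower bound.* Let $\xi_i$ be fair coin flips, and define the reflected walk
$$W_0=0,\qquad W_i=\big(W_{i-1}+\xi_i-\tfrac12\big)_+ .$$
Let $\tau$ be the first time that $W_i\ge k+1$. Let $g_i$ be the number of zeros among $W_0,\dots,W_{i-1}$, and put
$$c_i=n^{g_i-n},\qquad Y_i=c_i\,\xi_i\,\mathbf 1\{i\le\tau\}\in[0,1].$$

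Suppose $\tau\le n$, and let $c=c_\tau$. All steps between the last zero of the walk and $\tau$ have scale $c$. All earlier steps have scale at most $c/n$. By (3),
$$T_k(\mathbf Y)-\Lambda\ge\sum_{i\le\tau}c_i\big(\xi_i-\tfrac12\big)-kc\ge c\big(W_\tau-\tfrac12-k\big)>0,$$
so the bound fails. By Donsker's theorem, $\Pr(\tau\le n)\to\omega(x)$.

*Comparison with $\alpha$.* The reflection principle gives
$$4(1-\Phi(x))-4(1-\Phi(3x))\le\omega(x)\le4(1-\Phi(x)).$$
The function $4e^{x^2/2}(1-\Phi(x))$ is decreasing, and it equals $0.956\ldots$ at $x=\sqrt{2\ln2}$. This proves the claim for $\alpha\le1/2$. At $x=1$, the lower bound exceeds $0.62>e^{-1/2}$. ∎

At $\alpha=0.05$ the limit is about $0.029$. For each fixed $\alpha\le1/2$, the unmodified one-sided bound is therefore valid under dependence once $n$ is large. In contrast to the i.i.d. case, some restriction on $\alpha$ is necessary. We have not proved that the one-sided failure rate is at most $\alpha$ for every $n$ when $\alpha\le1/2$. Our one-sided guarantee for every $n$ is $2\alpha$.

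### 6.4 Other Envelopes

Finally, we consider the induced mean of an arbitrary fixed envelope $\mathbf u$. Call $\Delta_j=j-nu_j$ its *margin* at the $j$th order statistic, and let
$$r_j=\sqrt{j\ln\frac{en}{\alpha j}},\qquad r_0=0 .$$

**Theorem 4.** *There are absolute constants $C_1,C_2>0$ such that the following hold for all $n$.*

*(a) If $\alpha\in(0,1)$ and $\Delta_j\ge\min(j,C_1r_j)$ for all $j$, then $\operatorname{err}_n(m(\cdot,\mathbf u))\le\alpha$.*

*(b) If $0<\alpha\le1/10$ and $\operatorname{err}_n(m(\cdot,\mathbf u))\le\alpha$, then $\Delta_j\ge C_2\min(j,r_j)$ for all $j\le n/2$.*

*Proof of (a).* We cut each observation into layers. For $s=0,\dots,\lceil\log_2n\rceil$, put $b_i^s=b_i(2^s)$, and put $b_i^{-1}=\infty$. The last of these thresholds is always zero. So $Y_i$ is the sum over $s$ of the adapted layers
$$Y_i^s=\big(\min(Y_i,b_i^{s-1})-b_i^s\big)_+ .$$
Apply Lemma 5 to layer $s$, with $K=2^s$ and $\ell_s=8\ln(8n/(\alpha2^s))>6$. The exceptional probabilities sum to at most $\sum_s\alpha^22^s/(32n)\le\alpha$. We work outside these events.

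Let $c_0=\max_iY_i$. For $s\ge1$, let $c_s$ be the $2^{s-1}$th largest of the $Y_i$. For any $c\ge0$, the numbers
$$\zeta_i^s=\big(\min(Y_i,c,b_i^{s-1})-b_i^s\big)_+$$
sum over $s$ to $\min(Y_i,c)$. They satisfy $\zeta_i^s\le\min(Y_i^s,c,c_s)$, and Lemma 4 gives $\sum_i\zeta_i^s\le2^s\min(c,c_s)$. Summing the conclusions of Lemma 5, we obtain
$$\int_0^cN(y)\,dy-\Lambda\le2\sum_s\min(c,c_s)\sqrt{2^s\ell_s}=\int_0^c2\sum_{s:\,c_s>y}\sqrt{2^s\ell_s}\,dy .$$

If $N(y)=0$, the last sum is empty. If $N(y)=j\ge1$, then $c_s>y$ forces $2^s\le2j$. Write $s=s^*-d$, where $j<2^{s^*}\le2j$ and $d\ge0$. Then $2^s\le2^{1-d}j$ and $\ell_s\le8(3+d)\ln(en/(\alpha j))$. So the last integrand is at most $C_1r_j$, with
$$C_1=8\sum_{d\ge0}2^{-d/2}\sqrt{3+d}.$$
Hence $\Lambda\ge\int_0^c\big(N(y)-C_1r_{N(y)}\big)\,dy$ for every $c$.

Since $r_j/j$ decreases in $j$, this integrand is positive exactly on an initial interval. Taking $c$ to be the endpoint of that interval gives
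$$\Lambda\ge\int_0^\infty\big(N(y)-C_1r_{N(y)}\big)_+dy\ge\int_0^\infty n\,u_{N(y)}\,dy .$$
By (2), the bound holds. ∎

*Proof of (b).* We take $C_2\le1/2$, so we may assume $\Delta_j<j/2$. Choose $\Delta$ with $\max(\Delta_j,0)<\Delta<j/2$, and let
$$p=\frac{j-\Delta}{2j}\in\Big(\frac14,\frac12\Big).$$
Form $L=\lfloor n/(2j)\rfloor\ge n/(4j)$ consecutive blocks of length $2j$. In block $g$, let the $Y_i$ be $\delta^{L-g}$ times independent Bernoulli($p$) variables, where $\delta>0$ is small. Stop as soon as one block contains $j$ successes. All remaining observations are zero.

Suppose we stop in a block of scale $c$. Then $N(y)=j$ for $\delta c\le y<c$, so the integral in (2) is at least $(1-\delta)c(j-\Delta_j)$. On the other hand, $\Lambda\le c(j-\Delta+n\delta)$. For small $\delta$, the bound fails.

With $\pi=\Pr(\operatorname{Binomial}(2j,p)\ge j)$, it follows that $\alpha\ge1-(1-\pi)^L$. Hence $\pi\le2\alpha/L\le8\alpha j/n$.

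Slud's (1977) inequality states that, for an integer $j$ with $Mp\le j\le M(1-p)$,
$$\Pr(\operatorname{Binomial}(M,p)\ge j)\ge1-\Phi\Big(\frac{j-Mp}{\sqrt{Mp(1-p)}}\Big).$$
Taking $M=2j$, so that $Mp(1-p)\ge3j/8$, gives
$$\Delta\ge\sqrt{3j/8}\ \Phi^{-1}(1-8\alpha j/n).$$
The ratio $\Phi^{-1}(1-8y)/\sqrt{\ln(e/y)}$ is bounded away from zero on $(0,1/20]$. So the right side is at least an absolute positive constant times $r_j$. Letting $\Delta\downarrow\max(\Delta_j,0)$ finishes the proof. ∎

For i.i.d. data, a pointwise binomial bound at the $j$th order statistic needs a margin of order at most $\sqrt{j\ln(1/\alpha)}$. The additional $\ln(n/j)$ in Theorem 4 pays for the roughly $n/j$ attempts that an adapted sequence can make on different scales. Anderson's margin, $\min(j,\sqrt{(n/2)\ln(2/\alpha)})$, is larger than independent data require in the tail, and this excess is what pays for those attempts.
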